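# Separation of the signal roots from the noise roots of Szegő polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Szegő (linear prediction) polynomial of degree $n$ built from $N$ samples of finitely many harmonics, with fixed frequencies, in real Gaussian white noise. Put $n_*=N(\log\log N)^2/(4\log N)$. For fixed amplitudes, $n\to\infty$ and $n=O(n_*)$, each frequency attracts one root. These roots are the closest to the unit circle if $\limsup n/n_*<1$. If $\liminf n/n_*>1$, a positive power of $N$ noise roots lie closer. The threshold does not depend on the signal-to-noise ratio. We then take $n\sim\rho_0N/\log N$, with no signal or with amplitudes of order $n^{-1/2}$. The number of roots within $y/n$ of the circle is $N^{1-I(y)/\rho_0+o(1)}$ whenever $I(y)<\rho_0$, where $I$ is given by complete elliptic integrals. This determines, for these degrees, the exact amplitude at which a weak sinusoid produces the outermost roots.

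## I. Introduction

Let $X_0,\dots,X_{N-1}$ be a real record, and put $X(z)=\sum_tX_tz^t$. Its periodogram is the weight $w=|X|^2/N$ on the unit circle $\mathbb T$. The Szegő polynomial $P_n$ is the monic polynomial of degree $n$ orthogonal with respect to $w$. Its coefficients solve the Yule–Walker equations, and its roots lie in the open unit disc. The Wiener–Levinson method reads the frequencies of the record from the roots closest to $\mathbb T$.

For fixed $n$ and no noise, convergence of roots to the frequencies was conjectured by Jones, Njåstad and Saff [3] and proved in [4,5]. The extraneous roots of a related noise-free method are described in [6]. Error bounds with noise, after a preprocessing of the moments, appear in [7]. Onatski and Uhlig [8] proved equidistribution on $\mathbb T$ for the roots of least squares autoregressions when $\log N\ll n\ll N^{1/3}$. The possible behavior of the outermost root for a fixed measure is the subject of [9].

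Our starting point is the work of Mezincescu, Bessis, Fournier, Mantica and Aaron [1,2]. They reported numerical and partial analytic evidence that, for $1\ll n\ll N$ and a signal that is not too weak, the roots split into two groups. One group tends quickly to the frequencies, and the other approaches $\mathbb T$ more slowly. They modeled the second group by a monic polynomial with independent Gaussian coefficients and computed its density. Here we prove the splitting for the actual Szegő polynomial. We find the degree at which it breaks down and, for $n$ of order $N/\log N$, how weak the signal may be.

Throughout,
$$X_t=S_t+Z_t,\qquad S_t=\sum_{j=1}^da_j\zeta_j^{-t}. \tag{1.1}$$
The $Z_t$ are independent standard real Gaussian variables. The $\zeta_j$ are fixed distinct points of $\mathbb T$, the sequence $S_t$ is real, and $d=0$ is allowed. Put
$$\lambda=\frac Nn,\qquad \rho=\frac{\log n}{\lambda},\qquad \delta=\frac1n+\frac nN,\qquad n_*=\frac{N(\log\log N)^2}{4\log N}.$$
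The *depth* of a point is $y(z)=n(1-|z|)$.

**Theorem 1.** *Fix nonzero amplitudes $a_j$, and let $n\to\infty$ with $n=O(n_*)$. Let $\varepsilon,\varepsilon'>0$. There are $c=c(\varepsilon)>0$ and $C=C(\varepsilon,\varepsilon')$ such that, with $M=C(1+\rho)^C$, the following hold for large $N$ with probability at least $1-\varepsilon'$.*

*(a) Each disc $|z-\zeta_j|\le1/(Mn)$ contains exactly one root $z_j$ of $P_n$, and*
$$\delta/M\le y(z_j)\le M\delta,\qquad |z_j-\zeta_j|\le M\sqrt\delta/n.$$

*(b) Every other root has depth at least $M^{-1}\max(e^{-(2+\varepsilon)\sqrt\rho},\lambda^{-2})$.*

*(c) If $\rho\to\infty$, at least $N^c$ roots with arguments in any prescribed open arc have depth at most $e^{\varepsilon\sqrt\rho}\max(e^{-2\sqrt\rho},\lambda^{-2})$.*

**Corollary.** *In the setting of Theorem 1, let $d\ge1$. With probability tending to one:*

- *If $\limsup n/n_*<1$, then $z_1,\dots,z_d$ are the $d$ roots of largest modulus.*
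- *If $\liminf n/n_*>1$, then for some $c>0$ at least $N^c$ roots have larger modulus than every $z_j$.*
- *If $n/n_*\to t\in(0,\infty)$, then $y(z_j)=(\log N)^{-1+o(1)}$, and the smallest depth of the other roots is $(\log N)^{-\min(\sqrt t,2)+o(1)}$.*

Indeed, for $\rho\le1$ the number $M$ is bounded and $\delta\to0$. For $\rho>1$ we have $M=(\log N)^{o(1)}$, $\lambda=(\log N)^{1+o(1)}$ and $e^{2\sqrt\rho}=(\log N)^{\sqrt{n/n_*}+o(1)}$.

Thus the usual rule fails at degrees $n=o(N)$, however large the fixed amplitudes are. The noise roots that cause the failure in our proof come from gaps in the periodogram with a narrow peak in the middle.

For $n$ of order $N/\log N$ the outer edge of the noise roots can be computed exactly. For $y>0$ define $\kappa=\kappa(y)$ and $I(y)$ by
$$\int_0^{\pi/2}\frac{d\theta}{\sqrt{\kappa^2\cos^2\theta+y^2\sin^2\theta}}=1,\qquad I(y)=\frac{\kappa^2}4+\frac y2-\frac12\int_0^{\pi/2}\sqrt{\kappa^2\cos^2\theta+y^2\sin^2\theta}\,d\theta. \tag{1.2}$$
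The function $I$ decreases continuously and strictly from $\infty$ to $0$.

**Theorem 2.** *Let $\rho\to\rho_0\in(0,\infty)$ and $n|a_j|^2\to u_j\in(0,\infty)$. Define $y_0$ by $I(y_0)=\rho_0$. The following hold in probability.*

*(a) The points $s=-n\log(z/\zeta_j)$, where $z$ runs over the roots, converge locally in $\operatorname{Re}s>0$ to the solutions of $(e^s-1)/s=1+1/u_j$. The positive solution has strictly the smallest real part.*

*(b) For $y<y_0$, every root of depth at most $y$ lies within $O(1/n)$ of some $\zeta_j$. For pure noise there is no such root.*

*(c) For $y>y_0$, the number of roots of depth at most $y$ is $N^{1-I(y)/\rho_0+o(1)}$.*

The Gaussian model of [1] has the exponent $2y/(e^{2y}-1)$ in place of $I(y)$. The two are asymptotically equal as $y\to\infty$. As $y\to0$ the model exponent stays bounded, whereas $I(y)\sim\frac14\log^2y$.

Consider one real sinusoid with $N|a_1|^2\sim H\log N$. By Theorem 2 it produces the outermost pair of roots if
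$$H>\frac{y_0}{(e^{y_0}-1-y_0)\,I(y_0)}, \tag{1.3}$$
and it does not under the reverse inequality. Numerically, the right side has minimum about $2.7$, at $\rho_0\approx1.2$. The threshold for the maximum of the periodogram is $H=1$ [10].

Section II fixes notation. In Section III we estimate the periodogram. Lemma 3 there bounds the smallest eigenvalue of the sample autocovariance matrix, which was studied for $n\asymp N$ in [11]. In Section IV we show that the Blaschke product formed from the roots is small at large depth. This makes the problem local. Theorems 1 and 2 are proved in Sections V and VI, and the Appendix solves the extremal problem behind (1.2). We do not treat non-Gaussian noise or degrees $n\gg n_*$.

Several ideas come from earlier work. Local limits are taken through Christoffel functions, as by Lubinsky [13]. Bessonov and Denisov [14] relate roots near $\mathbb T$ to local entropy. Szegő's theorem appears as an identity between rate functions in [15], and optimal control is applied to resonances in [16].

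## II. Notations and classical facts

Integrals with no indicated measure are over $\mathbb T$ with respect to $d\theta/2\pi$. We write $(p,q)$ and $\|p\|$ for the corresponding product and norm, and add a subscript $w$ for the weight $w$. The polynomials $S(z)$ and $Z(z)$ are defined like $X(z)$, and
$$\|p\|_0^2=\mathbb E\|p\|_w^2=\|p\|^2+\|pS\|^2/N .$$
The space of polynomials of degree less than $m$ is $\Pi_m$. The Poisson average of $h$ at $z$ is $\langle h\rangle_z$.

Given a base point $\zeta_0\in\mathbb T$, put $x=n\arg(\zeta/\zeta_0)$, $z_0=(1-1/n)\zeta_0$ and
$$\chi_m(\zeta)=\frac1m\sum_{t=0}^{m-1}(\zeta/\zeta_0)^t,\qquad |\chi_m|\le\min\Big(1,\frac{\pi n}{m|x|}\Big)\ \text{ on }\mathbb T.$$
A nonnegative trigonometric polynomial $h$ of degree $O(n)$ satisfies $\max h\le Cn\int h$. Applying this to $h|\chi_n|^2$ and using Harnack's inequality gives
$$h(\zeta)\le C(1+x^2)\langle h\rangle_{z_0}. \tag{2.1}$$

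We take $\varepsilon$ small. Constants may depend on $\varepsilon$, $\varepsilon'$, the signal and the bound on $n/n_*$, but constants multiplying $\varepsilon$ in an exponent are absolute. The letter $M$ denotes any quantity $C(1+\rho)^C$ and may increase from line to line. Always $M/\lambda\to0$ and $M/n\to0$. Also $\log\lambda\ge c\sqrt\rho$, with $c$ depending only on the bound on $n/n_*$.

An estimate holds *with overwhelming probability* if, for any prescribed $A$, its constants can be chosen so that it fails with probability $O(n^{-A})$.

We use the following facts [12]. Let $\mu$ be a measure on $\mathbb T$ with density $w$, orthonormal polynomials $\varphi_k$ and Verblunsky coefficients $\alpha_k$. Put $\varphi_k^*(z)=z^k\overline{\varphi_k(1/\bar z)}$, $b_k=\varphi_k/\varphi_k^*$, $\varphi=\varphi_n$ and $b=b_n$. Then
$$b_0=1,\qquad b_{k+1}=\frac{zb_k-\bar\alpha_k}{1-\alpha_kzb_k},\qquad \sum_k|\alpha_k|^2\le\log\mu(\mathbb T)-\int\log w, \tag{2.2}$$
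$$\|p\|_\mu=\|p/\varphi\|\quad(p\in\Pi_{n+1}),\qquad \langle|\varphi|^2\mu\rangle_z\le\frac{1+|b(z)|}{1-|b(z)|}. \tag{2.3}$$
The last inequality follows from Khrushchev's formula. If $\varphi(z)=0$, then $p=\varphi/(\zeta-z)$ is orthogonal to $\varphi$ and $\zeta p=\varphi+zp$. Hence
$$\|\varphi/(\zeta-z)\|_\mu^2=(1-|z|^2)^{-1}. \tag{2.4}$$

Let $k_z$ be the reproducing kernel of $\Pi_n$ in $L^2(\mu)$, and $K(z)=k_z(z)$. On $\Pi_n$ the star denotes reversal in degree $n-1$. The Christoffel–Darboux formula gives $(1-|z|^2)K=|\varphi^*|^2(1-|b|^2)$, and
$$B(z):=\frac{(1-|z|^2)|b'|}{1-|b|^2}=\frac{|k_z^*(z)|}{K(z)},\qquad \Delta\log[(1-|z|^2)K]=-\frac{4|b'|^2}{(1-|b|^2)^2}. \tag{2.5}$$

Finally, let $h\ge0$ be a trigonometric polynomial of degree at most $m$, and $J=\int\log(1+h)$. Then
$$\max\log(1+h)\le J+2\sqrt{mJ}. \tag{2.6}$$
Indeed, $1+h=e^J|P|^2$, where $P$ is the monic orthogonal polynomial of degree $m$ for $1/(1+h)$. By (2.2), $\sum|\alpha_k|^2\le J$, and the recursion gives $|P|\le\prod_{k<m}(1+|\alpha_k|)$.

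## III. Estimates for the periodogram

In Sections III–V we assume the hypotheses of Theorem 1.

### A. Separating signal and noise

Write $S=U-\zeta^NV$, where
$$U=\sum_j\frac{a_j}{1-\zeta/\zeta_j},\qquad V=\sum_j\frac{a_j\zeta_j^{-N}}{1-\zeta/\zeta_j}.$$
Put $f=1+(|U|^2+|V|^2)/N$ and $D=\prod_j(1-\zeta/\zeta_j)$. Let $R$ be a polynomial with no zeros in the closed disc and $|R|^2=|D|^2f$ on $\mathbb T$. By Rouché's theorem it has $d$ simple zeros $\beta_j$, with $|\beta_j-\zeta_j|\asymp|\beta_j|-1\asymp N^{-1/2}$. Put $\gamma=D/R$, so that $|\gamma|^2=1/f\le1$ on $\mathbb T$.

Let $\sigma$ be the Fourier sum of order $2n$ of $|Z|^2/N-1$, and define
$$Z_+=\sum_{t<2n}Z_t\zeta^t,\qquad Z_-=\sum_{t\ge N-2n}Z_t\zeta^{t-N},$$
$$e=\frac{\sigma+2\operatorname{Re}(Z_+\bar U-Z_-\bar V)/N}{f},\qquad \Psi=\sigma^2+\frac{|Z_+|^2+|Z_-|^2}{N}.$$
Then $e^2\le3\Psi$. If $p\in\Pi_{2n}$ is divisible by $D$, then $pU$ and $pV$ belong to $\Pi_{2n}$. Comparing supports of coefficients, we find for two such polynomials
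$$(p,p')_w=\int\frac p\gamma\,\overline{\Big(\frac{p'}\gamma\Big)}\,(1+e),\qquad \|p\|_0=\|p/\gamma\|. \tag{3.1}$$

For any $p\in\Pi_{2n}$, the coefficients of $pS$ with $2n\le t<N$ are $\sum_ja_jp(\zeta_j)\zeta_j^{-t}$. Their squared norm is comparable to $N\sum_j|p(\zeta_j)|^2$, so
$$|p(\zeta_j)|\le C\|p\|_0. \tag{3.2}$$

Put $D_j=D/(1-\zeta/\zeta_j)$ and $E_j=\chi_{\lfloor n/4\rfloor}^2D_j/D_j(\zeta_j)$, with base point $\zeta_j$. Then $E_j(\zeta_i)=\delta_{ij}$ and $\|E_j\|_0\le C$. In the closed disc, $|E_j(z)|\le C(1+n|z-\zeta_j|)^{-2}$.

**Lemma 1.** *We have $\mathbb E\Psi(\zeta)\le C/\lambda$. With overwhelming probability, $\|pZ\|^2\le MN\|p\|^2$ on $\Pi_{2n}$, $\Psi\le M$, and*
$$\langle\Psi\rangle_z\le M\psi(z),\qquad \psi(z)=1/\lambda+1/y(z),\qquad y(z)\ge1.$$

*Proof.* At a fixed point, a Fourier sum of order $O(n)$ of $|Z|^2/N-1$ is a centered quadratic form. Its operator norm and squared Hilbert–Schmidt norm are $O(1/\lambda)$. This gives the expectation bound.

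By the Hanson–Wright inequality at $O(n)$ points, the sum of order $4n$ is uniformly $O(1+\rho)$. So the convex set on which $\|pZ\|^2\le MN\|p\|^2$ for all $p\in\Pi_{4n+1}$ has overwhelming probability.

On this set, duality shows that $Z\mapsto\sigma\in L^2$ is $2\sqrt{M/N}$-Lipschitz. The Poisson kernel is at most $2n/y$. Hence $\langle\sigma^2\rangle_z^{1/2}$ has Lipschitz constant $C\sqrt{M/(\lambda y)}$. Extend this function with the same constant and apply Gaussian concentration. This gives the bound $C\lambda^{-1/2}+C\sqrt{M\rho/y}$.

The seminorms $\langle|Z_\pm|^2/N\rangle_z^{1/2}$ have Lipschitz constant $C(\lambda y)^{-1/2}$ and are treated in the same way. By Harnack's inequality it suffices to consider $O(n)$ points $z$. Finally, (2.1) gives $\Psi\le M$. ∎

### B. A lower bound for the weighted norm

**Lemma 2.** *Let $r\ge1$ and $\tau>0$. Let $A=C_\varepsilon r$ with $C_\varepsilon$ large, and $n\ge A$. Suppose that a weight $w$ satisfies $n\int_W\log^+(\tau/w)\le r$ on every arc $W$ of length $2A/n$. Then*
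$$\|p\|^2\le CA\tau^{-1}e^{2\sqrt{(1+2\varepsilon)(r+2)}}\,\|p\|_w^2,\qquad p\in\Pi_{(1+\varepsilon)n}.$$

*Proof.* Put $\log H=1+2\sqrt{(1+2\varepsilon)(r+2)}$. Fix $\zeta_0$ and let $W=\{|x|\le A\}$. We claim that
$$|p(\zeta_0)|^2\le\tfrac12\langle|p|^2\rangle_{z_0}+\frac{Hn}\tau\int_W|p|^2w. \tag{3.3}$$
Suppose not, and normalize $|p(\zeta_0)|=1$. Then $|p|^2\le C(1+x^2)$ by (2.1).

Take $k=\lceil\log H\rceil+3$ and $h=H|p\chi_m^k|^2$ with $m=\lfloor\varepsilon n/k\rfloor$. The decay of $\chi_m^k$ gives $n\int_{W^c}h\le1$. On $W$ use
$$\log(1+h)\le hw/\tau+\log^+(\tau/w).$$
It follows that $n\int\log(1+h)\le r+2$. Since $h(\zeta_0)=H$ and $\deg h\le(1+2\varepsilon)n$, this contradicts (2.6). Integrating (3.3) over $\zeta_0$ proves the lemma. ∎

**Lemma 3.** *With probability at least $1-\varepsilon'/2$ for large $N$,*
$$\|p\|_0^2\le L\|p\|_w^2\quad(p\in\Pi_{(1+\varepsilon)n}),\qquad L=Me^{(2+3\varepsilon)\sqrt\rho}.$$
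*With $\|p\|$ in place of $\|p\|_0$, this holds for any deterministic mean of $X$.*

*Proof.* We apply Lemma 2 with $r=(1+\varepsilon)\rho+2$ and $\tau=c/A^2$, where $c$ is small.

Let $W$ be an arc of length at most $4A/n$, at distance at least $C'A/n$ from $\pm1$. Take a grid of spacing $2\pi/N$ in $W$. It has $O(A\lambda)$ points. The values of $X/\sqrt N$ on it have Hermitian covariance equal to the identity. Their pseudo-covariance has entries $O(1/(C'A\lambda))$, hence norm at most $1/2$ if $C'$ is large. Thus any $k$ of these values have joint density at most $C^k$.

Put $s=1/(1+\varepsilon/2)$. Expanding the product gives
$$\mathbb E\prod_{\rm grid}\big(1+(\tau/w)^s1_{w<\tau}\big)\le(1+C\tau)^{CA\lambda}\le e^{\lambda/2}.$$
Averaging over shifts of the grid and using Jensen's inequality,
$$\mathbb E\exp\Big(sN\int_W\log^+(\tau/w)\Big)\le e^{\lambda/2}.$$
So $n\int_W\log^+(\tau/w)$ exceeds $(1+\varepsilon)\rho+1$ with probability at most $n^{-s(1+\varepsilon)}=o(1/n)$. Take a union over $O(n)$ arcs.

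Two arcs of length $O(A/n)$ around $\pm1$ remain. At every point some real projection of $X/\sqrt N$ has variance at least $1/2$. So these arcs contribute at most $CA\sqrt\tau$ in expectation, and at most $1$ with the required probability.

This bounds $\|p\|$. By Lemma 1, $\|pS\|/\sqrt N\le\|p\|_w+M\|p\|$, which bounds $\|p\|_0$. ∎

Lemma 1 also gives $\|p\|_w^2\le M\|p\|_0^2$ on $\Pi_{2n}$.

### C. Independent windows

Let $G(\zeta)=N^{-1/2}\sum_{t<N}g_t\zeta^t$, with independent standard complex Gaussian coefficients.

**Lemma 4.** *Fix $0<\eta<1$ and an open arc. The arc contains at least $cN^{1-\eta}$ points $\omega_i$, separated by $N^{\eta-1}$ and bounded away from the $\zeta_j$, with the following property. There are independent copies $G_i$ of $G$ such that, with probability tending to one,*
$$|X(\omega_i\zeta)/\sqrt N-G_i(\zeta)|\le N^{-\eta/3}\qquad\text{for all } i \text{ and } |\arg\zeta|\le N^{\eta-1}.$$

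*Proof.* Pass to a closed subarc avoiding $\pm1$ and the $\zeta_j$, where $S$ is bounded. Write $Z/\sqrt N=\sum_k\xi_k\chi_N^{(k)}$, where $\chi_N^{(k)}$ is based at $e^{2\pi ik/N}$. The $\xi_k$ belonging to an open half circle between $\pm1$ are independent standard complex Gaussians. The polynomial $G$ has the same expansion with all coefficients independent.

Choose the $\omega_i$ among the base points, about $10N^\eta$ indices apart. Build $G_i$ from the $\xi_k$ within $2N^\eta$ indices of $\omega_i$, using fresh variables for the rest. On the window the difference has variance $O(N^{-\eta})$. A Gaussian tail bound on a polynomially fine net finishes the proof. ∎

## IV. The Blaschke product away from the circle

We work on the events of Lemmas 1 and 3.

**Proposition 5.** *Outside a further event, whose complement has overwhelming probability,*
$$|b(z)|\le My(z)^{-1/8}+o(1)$$
*uniformly in the disc. Consequently $\langle|\varphi|^2w\rangle_z\le M$ whenever $y(z)=1$.*

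The consequence follows from (2.3) at a depth where $|b|\le1/2$, and from Harnack's inequality. We prove the first assertion by bounding the hyperbolic derivative $B$.

### A. The Christoffel function

**Lemma 6.** *Write $\psi=\psi(z)$. If $M\psi^{1/4}$ is small, then*
$$\big|\log\big[(1-|z|^2)K(z)/|\gamma(z)|^2\big]\big|\le M\psi^{1/4}.$$
*The same holds for the kernel of $\Pi_{n+1}$.*

*Proof.* For the lower bound put $y=y(z)$, $r=1-\sqrt y/n$, $m=\lfloor n/(d+2)\rfloor$ and
$$q(\zeta)=\frac{R(\zeta)}{R(r\zeta)}\prod_j\big(1-(r\zeta/\beta_j)^m\big)\,\frac{1-(\bar z\zeta)^m}{1-\bar z\zeta}.$$
Then $\gamma q\in\Pi_n$. On $\mathbb T$ we have $|R(\zeta)/R(r\zeta)|\le r^{-d/2}$, so $|q|\le(1+Cy^{-1/2})/|1-\bar z\zeta|$. Also $(1-|z|^2)|q(z)|\ge1-Cy^{-1/2}$. By (3.1) and Lemma 1,
$$(1-|z|^2)\|\gamma q\|_w^2\le1+M\psi^{1/2}.$$
This gives the lower bound.

For the upper bound put $\eta=\psi^{1/4}$ and $\Omega=\{3\Psi>\eta^2\}$. Take $k=\lceil C\log(LM/\eta)\rceil$ and $m=\lfloor n/(k+d+1)\rfloor$. Let $\Omega'$ be the $1/m$-neighborhood of $\Omega$, and let $F$ be the Fejér kernel of order $m$. Choose outer polynomials $g_0,g_1$ with
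$$|g_0|^2=\prod_j\big(1-|\chi_{m}^{(j)}|^2\big),\qquad |g_1|^2=\big(1-\tfrac12F*1_{\Omega'}\big)^k,$$
where $\chi_m^{(j)}$ is based at $\zeta_j$. Then $g=g_0g_1$ lies in $\Pi_n$, is divisible by $D$, and satisfies $|g|\le1$. On $\Omega$ we have $|g_1|^2\le e^{-ck}$.

By (2.1), $1_{\Omega'}$ is at most $Ck^2\eta^{-2}$ times the Poisson average of $\Psi$ at depth one. Convolutions commute, so Lemma 1 gives $\langle F*1_{\Omega'}\rangle_z\le Mk^2\eta^{-2}\psi$. Also $\int|\log|g_0||\le C/m$. Therefore
$$-\log|g(z)|^2\le Mk^3\psi^{1/2}+Ck/y\le M\psi^{1/4}.$$

For $p\in\Pi_{n+1}$ put $q=pg/\gamma$. By (3.1) and Lemma 3,
$$(1-\eta)\|q\|^2\le\|pg\|_w^2+M\int_\Omega|q|^2\le\|p\|_w^2+Me^{-ck}\|pg_0\|_0^2\le(1+\eta)\|p\|_w^2 .$$
Combine this with $(1-|z|^2)|q(z)|^2\le\|q\|^2$. ∎

The function $\log|\gamma|$ is harmonic, and $|b'|^2/(1-|b|^2)^2$ is subharmonic. Test the second identity in (2.5) against a smooth radial bump of radius $(1-|z|)/2$. This gives
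$$B(z)\le M\psi(z)^{1/8}. \tag{4.1}$$
When $\psi$ is not small, this follows from $B\le1$. The ratio of the two kernels at the origin is $1-|b(0)|^2$, so $b(0)\to0$. Integration along a radius gives
$$\operatorname{artanh}|b(z)|\le o(1)+\int_{y(z)}^nB\,\frac{dy}y. \tag{4.2}$$

If $\lambda\ge(\log n)^9$, then $M$ is bounded and (4.1)–(4.2) prove Proposition 5. Otherwise $n\ge N/(\log N)^9$, and we use the next lemma at depths above $(\log N)^{C_1}$. At smaller depths, the term $\lambda^{-1/8}$ in (4.1) contributes only $M\lambda^{-1/8}\log\log N=o(1)$.

### B. Large depths

**Lemma 7.** *Let $n\ge N/(\log N)^9$. For some $C_1$, and after discarding an event whose complement has overwhelming probability, $B(z)\le(\log N)^{-2}$ whenever $y(z)\ge(\log N)^{C_1}$.*

*Proof.* Write $\ell$ for a power of $\log N$ that does not depend on $C_1$. Note that $L\le\ell$. Let $\mathsf A$ be the Toeplitz operator on $\Pi_n$ with symbol $e$.

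*Step 1: moments of $\mathsf A$.* For fixed $i\ge1$ we claim
$$\|\mathbb E\mathsf A^i\|\le C\lambda^{-i/2},\qquad |(\mathbb E\mathsf A^i)_{kl}|\le C/N\quad(|k-l|\ge n/4). \tag{4.3}$$
The multipliers $1/f$, $\bar U/(\sqrt Nf)$ and $\bar V/(\sqrt Nf)$ are bounded on $\mathbb T$. They are rational, with poles only at $\beta_j$ and $1/\bar\beta_j$. So their Fourier coefficients are $O(\delta_{h0}+N^{-1/2}e^{-c|h|/\sqrt N})$.

An entry of $\mathsf A^i$ is a sum of products $\hat e(h_1)\cdots\hat e(h_i)$ with $\sum h_j=k-l$. In these products each $Z_t$ carries a factor $N^{-1/2}$ and a frequency $\pm t$ modulo $N$. Apply Wick's theorem and bound each term by its modulus.

A diagram is a union of cycles and paths. Since $e$ is centered, each component contains $r\ge2$ factors. A cycle has $O(Nn^{r-1})$ choices of times and weight $N^{-r}$. A path has $O(n^{r-1})$ choices and weight $N^{1-r}$. Each contributes $O(\lambda^{1-r})$, which is $O(\lambda^{-r/2})$. Schur's test gives the first bound.

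Each Wick pair contributes frequency $0$ or $\pm2t$ modulo $N$. If some pair contributes $\pm2t$, the constraint leaves at most two values of that $t$, which gains a factor $1/N$. Otherwise the multipliers must supply the frequency $k-l$ modulo $N$, at cost $O(e^{-cn/\sqrt N})$. This proves (4.3).

The derivative of $Z\mapsto e\in L^2$ has norm at most $C(\|Z\|_\infty/N+N^{-1/2})$. Each application of $\mathsf A$ multiplies the supremum norm by at most $C\|e\|_\infty\log n$. The Gaussian Poincaré inequality and hypercontractivity [18] therefore give, for fixed $v,v'$ and with overwhelming probability,
$$|(\mathsf A^iv,v')-\mathbb E(\mathsf A^iv,v')|\le\ell N^{-1/2}\min(\|v\|_\infty\|v'\|,\|v\|\,\|v'\|_\infty). \tag{4.4}$$
We may also assume $\|Z\|_\infty\le\ell\sqrt N$.

*Step 2: an approximate solution.* Let $v=\sqrt{1-|z|^2}/(1-\bar z\zeta)$ and $\Theta=R^*/R$. Let $v_1,v_2$ be the truncations of $v$ and $\Theta v$ to degrees below $n/4$. For $C_1\ge2$ the truncation errors are smaller than any power of $N$. Both coefficient sequences have $\ell^1$ norm $O(\sqrt{n/y})$.

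Fix $J$ and put $q=\sum_{i<J}(-\mathsf A)^iv_1$ and $\eta=C\lambda^{-J/2}+\ell y^{-1/4}$. From (4.3), (4.4) and $\|\mathsf A^Jv_1\|^2=(\mathsf A^{2J}v_1,v_1)$ we get
$$\|(1+\mathsf A)q-v\|\le\eta,\qquad |(q,v_2^*)|\le\eta,\qquad \|q\|_\infty\le\ell\sqrt{n/y}. \tag{4.5}$$
They also show that the coefficients of $q$ of index at least $n/2$ are $O(\ell N^{-1/2})$. A polynomially fine net makes these estimates uniform in $z$.

Put $m=\lceil\sqrt N\log^2N\rceil$. Delete the last $dm$ coefficients of $q$ and multiply by $\prod_j(1-(\zeta/\beta_j)^m)$. This changes $q$ by at most $\ell N^{-1/4}$ in $L^2$ and preserves (4.5). The new $q$ lies in $\Pi_n$ and is divisible by $R$. Thus $p=\gamma q\in\Pi_n$.

*Step 3: comparison with the kernel.* Put $\kappa=\sqrt{1-|z|^2}/\gamma(z)$. For $g\in\Pi_n$ divisible by $D$, (3.1) and (4.5) give
$$(g,p)_w=\kappa g(z)+O(\eta\|g\|_0). \tag{4.6}$$
For $g=E_j$ both sides are small. Indeed $|\kappa E_j(z)|\le C/y$. Since $\int|S|\le C\log N$ and $\|\gamma X\|_\infty\le\ell\sqrt N$,
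$$|(E_j,p)_w|\le N^{-1}\|q\|_\infty\|\gamma X\|_\infty\int|E_jX|\le\ell y^{-1/2}.$$
By (3.2), relation (4.6) extends to all of $\Pi_n$. Hence $\|p-\bar\kappa k_z\|_w\le C\sqrt L\,\eta$.

Reversal preserves $\|\cdot\|_w$, and $|\kappa|^2K(z)\asymp1$ by Lemma 6. So (2.5) gives
$$B(z)\le C|\kappa p^*(z)|+C\sqrt L\,\eta .$$
The quotient $q^*/\Theta$ is a polynomial, and
$$|\kappa p^*(z)|=\sqrt{1-|z|^2}\,|(q^*/\Theta)(z)|=|(q^*,\Theta v)|\le2\eta .$$
Since $\lambda\ge\sqrt{\log N}$, we may choose first $J$ and then $C_1$ so that $C\sqrt L\,\eta\le(\log N)^{-2}$. ∎

## V. The roots for fixed amplitudes

### A. Lower bounds on the depth

For any base point let $\chi=\chi_{\lfloor\varepsilon n\rfloor}$. Proposition 5 and Lemma 3 give
$$\|\varphi\chi\|_w^2\le M/n,\qquad \|\varphi\chi\|_0^2\le LM/n. \tag{5.1}$$
By Bernstein's inequality, $|\varphi|^2\le LM$ within distance $4/n$ of $\mathbb T$.

Let $z$ be a root of depth $y\le1/2$. Take $\zeta_0=z/|z|$ and $p=\varphi/(\zeta-z)$. Split the integral in (2.4) at $|x|=1$ and use Proposition 5:
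$$n/(2y)\le Mn+C\|p\chi\|_w^2. \tag{5.2}$$

If $Q'=(\zeta-z)Q$, the coefficients satisfy $Q'_t=Q_{t-1}-zQ_t$. Solving downward, the last $m$ coefficients of $Q$ have norm at most $m\|Q'\|$. Solving upward, the first $2n$ have norm at most $Cn\|Q'\|$.

With $Q=p\chi X$ we get $\|p\chi\|_w\le2N\|\varphi\chi\|_w$. Then (5.1) and (5.2) give $1/y\le M\lambda^2$.

Now take $Q=p\chi$, and also the first and last $2n$ coefficients of $Q=p\chi S$. The middle coefficients of $p\chi S$ are controlled by the values $(\varphi\chi)(\zeta_j)/(\zeta_j-z)$, hence by (3.2). Thus
$$\|p\chi\|_0\le C\big(n+\max_j|z-\zeta_j|^{-1}\big)\|\varphi\chi\|_0 .$$
So $1/y\le LM$ for every root outside the discs of part (a). This proves (b), once (a) is known and $\varepsilon$ is renamed.

### B. A criterion for one root

**Lemma 8.** *Let $p\in\Pi_n$ satisfy $|p(\zeta_0)|=1$ and $|p|\le C_0$ on $\mathbb T$. Put $u=n\|p\|_w^2$, and suppose that*
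$$n^3\|(\zeta-\zeta_0)p\|_w^2\le s,\qquad s|\varphi(z)|^2\le\Gamma\quad(|z-\zeta_0|\le2/n),$$
*where $\Gamma\ge1$. If $\eta=\sqrt{s/u}\le c/\Gamma^2$, the disc $|z-\zeta_0|\le c/(\Gamma n)$ contains exactly one root. It lies within $C\eta/n$ of $\zeta_0$, and its depth is between $c\eta^2/\Gamma$ and $C\Gamma\eta^2$.*

*Proof.* The function $F(x)=\sqrt{s/\Gamma}\,\varphi(\zeta_0e^{ix/n})$ is bounded by $1$ for complex $|x|\le1$. By Bernstein's inequality, $|p|\ge1/2$ on an interval $|x|\le c_1$. The first identity in (2.3) and Chebyshev's inequality give
$$\int_{|x|\le C\eta}\frac{dx}{|F|^2}\asymp\frac\Gamma{\eta^2},\qquad \int_{|x|\le c_1}\frac{x^2\,dx}{|F|^2}\le C\Gamma. \tag{5.3}$$
So $|F(x_0)|\le C\eta^{3/2}$ for some real $x_0=O(\eta)$.

Put $\kappa=|F'(x_0)|\le C$ and $t=c_2/\Gamma$. On $[-t,t]$ we have $|F|\le C(\eta^{3/2}+\kappa t+t^2)$. The second bound in (5.3) then yields
$$t^4/c_2\le C(\eta^3+\kappa^2t^2+t^4).$$
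Choose $c_2$ small, and then $c$ small. It follows that $\kappa\ge t$.

By Rouché's theorem, $F$ has exactly one zero $x_1$ in a disc $|x-x_0|\le c_3\kappa$. It satisfies $|x_1-x_0|\le C\eta^{3/2}/\kappa\le\eta$, and $|F(x)|\asymp\kappa|x-x_1|$ in that disc. The first integral in (5.3) is therefore comparable to $1/(\kappa^2y)$, where $y\asymp\operatorname{Im}x_1$ is the depth. Hence $y\asymp\eta^2/(\Gamma\kappa^2)$. ∎

### C. The signal roots

Take $\zeta_0=\zeta_j$ and $p=E_j$. We have $\|E_jS\|^2\asymp N$ and $\|E_jZ\|^2\le MN/n$, so $u\asymp n$. The polynomial $(\zeta-\zeta_j)E_j$ is divisible by $D$, and $|R|^2\le C(|\zeta-\zeta_j|^2+1/N)$. By (3.1) we may take $s=M(1+n^2/N)$. Then $\eta^2\asymp M\delta$.

It remains to bound $\varphi$ near $\zeta_j$ without losing the factor $L$. Put $k=\lceil C\log(LM)\rceil$, $\chi=\chi_{\lfloor\varepsilon n/(2k)\rfloor}$ and $q_i=nR\varphi\chi^i$ for $2\le i\le k$. Since $|nD\chi^i|^2\le M/(1+x^2)$, Proposition 5 gives $\|\gamma q_i\|_w^2\le M/n$. Lemma 3 then gives $\|q_2\|^2\le LM/n$.

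Outside an arc $W=\{|x|\le Ck\}$ we have $|\chi|\le1/2$. By (2.1), $\mathbb E\max_W\Psi\le Ck^2/\lambda\to0$. So $|e|\le1/2$ on $W$ with probability tending to one. Now (3.1) gives
$$\tfrac12\|q_k\|^2\le\|\gamma q_k\|_w^2+M4^{2-k}\|q_2\|^2\le M/n.$$
Hence $|q_k|^2\le M$ within $4/n$ of $\mathbb T$.

On at least one of the circles $|z-\zeta_j|=2/n$ and $|z-\zeta_j|=4/n$ we have $|nR\chi^k|\ge c(1+n/\sqrt N)$. By the maximum principle, $s|\varphi|^2\le M$ inside it. Lemma 8 applies with $\Gamma=M$, because $M^C\delta\to0$. This proves (a).

### D. The outermost noise roots

Let $\rho\to\infty$, so that $\lambda=o(\log N)$. Put $q=(1-2\varepsilon)\sqrt\rho$ and $m=\lfloor(1-\varepsilon)n\rfloor$. With base point $1$, we use the Dolph–Chebyshev window [17]:
$$p(e^{i\theta})=e^{im\theta/2}\,\frac{T_m\big(\cosh(q/m)\cos(\theta/2)\big)}{\cosh q}\,\chi_{\lfloor\varepsilon n/2\rfloor}^2,\qquad h=e^{2q}n^2|\zeta-1|^2|p|^2 .$$
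Then $p\in\Pi_n$ and $|p|\le1=p(1)$. For $0\le t\le\pi/2$ one has $\cosh a\cos t\le\cosh\sqrt{(a^2-t^2)_+}$. Hence
$$\log(1+h)\le2\sqrt{(q^2-m^2\theta^2/4)_+}+\frac C{1+x^2}.$$
The right side decreases in $|\theta|$, and its integral is $q^2/m+O(1/n)$.

The $N\times N$ Toeplitz matrix $\mathsf T$ of $h$ is a principal submatrix of the circulant of size $N+n$ with the same symbol. Therefore
$$\log\det(1+\mathsf T)\le\Lambda:=(1+2\varepsilon)\lambda q^2\le(1-2\varepsilon)\log N.$$
Since $\mathbb E\exp(-N\int h|G|^2)=1/\det(1+\mathsf T)$, the event $N\int h|G|^2\le2\Lambda$ has probability at least $e^{-\Lambda}/2$. This creates the gap.

To create the peak, let $G_0$ have coefficients proportional to $\sin(\pi(t+1)/(N+1))$, normalized by
$$n\|G_0\|^2=u_0:=\min(1,\lambda^2e^{-2q}).$$
Then $\|(\zeta-1)G_0\|\le(\pi/N)\|G_0\|$. Using also $|1-p|\le n|\zeta-1|$, we get $n\int h|G_0|^2\le\pi^2$ and $n\|pG_0\|^2\ge u_0/2$.

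The gap event is symmetric, so we may require $\operatorname{Re}(pG,pG_0)\ge0$ at the cost of a factor $1/2$. Now translate $G$ by $G_0$. Outside an event of probability $1/N$, this multiplies the Gaussian density by at least $\exp(-\lambda-C\sqrt{\lambda\log N})=N^{-o(1)}$. Thus
$$\mathbb P\Big(n\int h|G|^2\le Cq^2,\ \ n\|pG\|^2\ge u_0/2\Big)\ge N^{-1+2\varepsilon-o(1)}.$$

Apply Lemma 4 with $\eta=\varepsilon$. With probability tending to one, at least $N^{\varepsilon/2}$ of the $G_i$ satisfy this event. Replacing $G_i$ by $X(\omega_i\,\cdot)/\sqrt N$ changes both integrals by $O(N^{-c})$. Indeed, outside the window $h\le C/x^2$ and $|p|^2\le C/x^4$. Moreover $|G_i|^2$ and $|Z|^2/N$ are $O(\log N)$, the signal $S$ is bounded near $\omega_i$, and $\|S\|^2=O(N)$.

At each such $\omega_i$ we apply Lemma 8 with $s=Cq^2e^{-2q}$ and $u\ge u_0/4$. By the bound following (5.1), we may take $\Gamma=e^{C\varepsilon\sqrt\rho}$. Also $\eta^2\le Cq^2\max(e^{-2q},\lambda^{-2})$. Since $\log\lambda\ge c\sqrt\rho$, the condition $\eta\le c/\Gamma^2$ holds for small $\varepsilon$. We obtain a root near $\omega_i$ of depth at most
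$$e^{C\varepsilon\sqrt\rho}\max(e^{-2\sqrt\rho},\lambda^{-2}).$$
This proves (c) and completes the proof of Theorem 1. ∎

## VI. The outermost roots for degrees of order $N/\log N$

Assume the hypotheses of Theorem 2. Then $M$ and $L$ are bounded, and $\|S\|^2=O(\log N)$. For every event $F$,
$$\mathbb P(X\in F)\le e^{\|S\|^2/2}\,\mathbb P(Z\in F)^{1/2}.$$
So estimates of overwhelming probability pass from $Z$ to $X$. Lemma 3 holds for any mean. We may therefore apply Lemma 1, Section IV and Section V A with $d=0$, treating the whole record as noise.

We call the resulting event *good*. Its probability is at least $1-\varepsilon'$, and on it all roots have depth at least some $c>0$. The conclusions below do not involve $\varepsilon'$, so we let $\varepsilon'\to0$ at the end.

### A. Local limits

The *local measure* of $\mu$ at $\zeta_0$ is the image of $n\mu$ under the coordinate $x$. For a measure $\nu=v\,dx/2\pi+\nu_s$ on $\mathbb R$, put
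$$\mathcal E(\nu)=\int(v-1-\log v)\frac{dx}{2\pi}+\nu_s(\mathbb R).$$
By Legendre duality, $\mathcal E=\sup_h\mathcal E_h$, where
$$\mathcal E_h(\nu)=\int\log(1+h)\frac{dx}{2\pi}-\int h\,d\nu .$$
Here $h>-1$ runs over a fixed countable dense family of continuous functions of compact support.

Call a sequence of measures $\mu_n$, with base points $\zeta_0=\zeta_0(n)$, *regular* if:

1. $\|p\|\le C\|p\|_{\mu_n}$ on $\Pi_n$;
2. arcs of length $1/n$ have mass at most $C/n$;
3. $\lim_{y\to\infty}\limsup_n|b(\zeta_0e^{-y/n})|=0$.

On the good event, $w$ is regular at any base points, by Lemmas 1 and 3 and Proposition 5.

**Lemma 9.** *Suppose that the local measures of a regular sequence converge vaguely to $\nu$. Then the points $-n\log(z/\zeta_0)$, with $z$ a root, converge locally in $\operatorname{Re}s>0$ to the zeros of a nonconstant holomorphic function $b_\nu$. This function depends only on $\nu$, up to a unimodular factor.*

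*Proof.* We first show that $K(\zeta_0e^{-s/n})/n$ converges to
$$K_\nu(s)=\sup\Big\{|F(s)|^2:\ F(s)=\int_0^1g(t)e^{-st}dt,\ g\in L^2,\ \int|F(-ix)|^2d\nu\le1\Big\}.$$
The upper limit follows from condition 1, weak compactness of the rescaled coefficient sequences, and Fatou's lemma. For the lower limit use the polynomials with coefficients $g(k/n)/n$, where $g\in C_c^\infty(0,1)$. They are $O(1/(1+|x|))$, so condition 2 gives convergence of their norms. Such $g$ suffice by the Plancherel–Pólya inequality.

By conditions 1 and 2, the functions $K/n$ are locally bounded above and below on $\mathbb C$. Let $b_\infty$ be a subsequential limit of $b(\zeta_0e^{-s/n})$. By condition 3 it maps the half-plane into the open disc and tends to $0$ as $s\to+\infty$. Passing to the limit in (2.5),
$$\frac{4|b_\infty'|^2}{(1-|b_\infty|^2)^2}=\frac1{(\operatorname{Re}s)^2}-\Delta\log K_\nu .$$
The function $\log K_\nu$ is subharmonic on $\mathbb C$ and has locally finite Riesz mass. So the right side cannot vanish identically, and $b_\infty$ is nonconstant.

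By Liouville's theorem on conformal metrics, two maps with the same left side differ by an automorphism of the disc. The limit at $+\infty$ forces this automorphism to be a rotation. Hurwitz's theorem finishes the proof. ∎

**Lemma 10.** *If $\nu$ is such a limit and $b_\nu$ has a zero with real part $y$, then $\mathcal E(\nu)\ge I(y)$. Conversely, for each $y>0$ there is such a limit with $b_\nu(y)=0$ and $\mathcal E(\nu)\le I(y)$, whose density is continuous and bounded above and below.*

*Proof.* Suppose $\mathcal E(\nu)<\infty$. Wrap the restriction of $\nu/n$ to $[-\pi n,\pi n)$ around $\mathbb T$ to obtain $\mu_n$. By (2.2),
$$n\sum_k|\alpha_k|^2\le\mathcal E(\nu).$$
This sequence is regular. Condition 2 is clear, and condition 1 follows from Lemma 2 with $\tau=1/2$. The inequality $|b_{k+1}|\le|zb_k|+|\alpha_k|$ gives $|b|\le e^{-y}+C\sqrt{\mathcal E(\nu)/y}$ at depth $y$, which is condition 3.

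By Lemma 9, the polynomials of $\mu_n$ have roots whose depth tends to $y$. Part (i) of the Appendix gives $\mathcal E(\nu)\ge I(y)$.

For the converse, take the coefficients in part (ii) of the Appendix. The weights $w_n=|\varphi_n|^{-2}$ are bounded above and below, since $\sum|\alpha_k|$ is bounded. They form a regular sequence, and
$$n\int(w_n-1-\log w_n)=-n\sum\log(1-\alpha_k^2)\to I(y).$$
By Bernstein's inequality the rescaled weights converge locally uniformly along a subsequence. Apply Fatou's lemma. ∎

### B. The roots near the frequencies

At $\zeta_j$, the local measure of $|Z|^2/N$ tends in probability to $dx/2\pi$, since integrals of test functions have variance $O(1/\lambda)$. The local measure of $|S|^2/N$ tends to $u_j\delta_0$. The cross term also has variance $O(1/\lambda)$.

The same limit arises from Lebesgue measure plus a mass $u/n$ at $1$, with $u=u_j$. This sequence is regular, and its monic polynomial is
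$$z^n-\frac u{n(1+u)}\sum_{k<n}z^k.$$
The rescaled roots tend to the solutions of $\int_0^1e^{st}dt=1+1/u$. The triangle inequality shows that the positive solution has strictly the smallest real part. Lemma 9 proves part (a).

At the points $\pm1$, if they are not frequencies, the same argument with $u=0$ gives $b_\nu=e^{-s}$. This function has no zeros.

### C. Counting the noise roots

Let $\nu^Z$ be the local measure of $|Z|^2/N$ at a point at distance at least $C_h/n$ from $\pm1$. Transfer $h$ to $\mathbb T$ and add its mirror image, obtaining a function $H$. Szegő's inequality says that the $N\times N$ Toeplitz determinant of $1+H$ is at least $\exp(N\int\log(1+H))$. Hence
$$\mathbb E\,e^{\lambda\mathcal E_h(\nu^Z)}\le1. \tag{6.1}$$

Fix $y$ and $\eta>0$, and take $n$ equally spaced base points. We claim that there are a constant $A$ and finitely many functions $h$ with the following property. On the good event, for large $N$, consider any root of depth at most $y$ at distance at least $A/n$ from $\pm1$ and the $\zeta_j$. Then $\mathcal E_h(\nu^Z)\ge I(y)-\eta$ at the nearest base point, for one of these $h$.

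Suppose not. A diagonal choice gives a regular sequence of samples and base points, with a local limit $\nu$ such that $b_\nu$ has a zero of real part at most $y$. The distance to the frequencies, in units of $1/n$, tends to infinity. So the signal contributes nothing to the limit, and $\nu^Z\to\nu$. Then $\mathcal E(\nu)\le I(y)-\eta$, contrary to Lemma 10.

The same compactness argument bounds the number of roots of depth at most $y$ attached to one base point. By (6.1), the expected number of base points meeting the condition in the claim is at most
$$Cn\,e^{-\lambda(I(y)-\eta)}=N^{1-(I(y)-\eta)/\rho_0+o(1)}.$$
Together with Section VI B, this proves (b) and the upper bound in (c).

For the lower bound choose $y'\in(y_0,y)$. Let $\nu=v\,dx/2\pi$ be given by Lemma 10 for $y'$. By Lemma 9 and compactness, $\nu$ has a vague neighborhood with this property: on the good event, for large $N$, a local measure in it forces a root of depth at most $y$ within $C/n$ of the base point.

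Expand $G$ as in Lemma 4. Give $\xi_k$ the variance $v(2\pi k/\lambda)$ for $|2\pi k/\lambda|\le A$, with $A$ large. The new law has relative entropy at most $\lambda(I(y')+o(1))$.

Under this law the local measure of $|G|^2$ converges in probability to $\nu$ on $(-A,A)$. Indeed, its mean is the average of these variances with the weights $|\chi_N^{(k)}|^2$, which sum to one and concentrate at scale $1/\lambda$ in $x$. Integrals of test functions have variance $O(1/\lambda)$.

By the entropy inequality, any fixed vague neighborhood of $\nu$ has probability at least $e^{-\lambda(I(y')+o(1))}$ under the original law. Lemma 4, with small $\eta$, now supplies
$$N^{1-\eta-I(y')/\rho_0-o(1)}$$
separated windows, each containing a root of depth at most $y$. Let $\eta\to0$ and $y'\to y$. This completes the proof of Theorem 2. ∎

## Appendix: The extremal problem

For $0\le\beta\le1$ put
$$\Xi(\beta)=\sqrt{4y^2\beta^2+\kappa^2(1-\beta^2)^2},\qquad Q(\beta)=\frac{\kappa^2}{2y\beta+\Xi(\beta)}.$$
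The function $Q$ is smooth and positive, and
$$y\beta Q+\tfrac14(1-\beta^2)^2Q^2=\tfrac14\kappa^2. \tag{A1}$$
The substitution $\beta=\tan(\theta/2)$ turns the first equation in (1.2) into $\int_0^12\,d\beta/\Xi=1$. The same substitution, followed by integration by parts, gives
$$I(y)=\int_0^1Q\,d\beta-\frac{\kappa^2}4. \tag{A2}$$

Since $\partial_\kappa Q=\kappa/\Xi$, the value $\kappa(y)$ maximizes the right side of (A2) over $\kappa$. Since $Q$ decreases in $y$, the function $I$ is strictly decreasing. The usual expansions of complete elliptic integrals give $I(y)\sim2ye^{-2y}$ as $y\to\infty$ and $I(y)\sim\frac14\log^2y$ as $y\to0$.

**(i)** *Suppose that $n\sum_{k<n}|\alpha_k|^2\le E$ and that the polynomial of degree $n$ has a root $z$ of depth $y+o(1)$. Then $E\ge I(y)$.*

Put $r_k=|b_k(z)|$, so that $r_0=1$ and $r_n=0$. By (2.2), uniformly in $k$,
$$r_{k+1}\ge\frac{|z|r_k-|\alpha_k|}{1-|\alpha_k||z|r_k}\ge r_k-\frac{yr_k}n-|\alpha_k|(1-r_k^2)-C|\alpha_k|^2-o(1/n).$$
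We also have
$$Q|\alpha|(1-r^2)\le n|\alpha|^2+\frac{Q^2(1-r^2)^2}{4n}.$$
Together with (A1), these give
$$\int_{r_{k+1}}^{r_k}Q\,d\beta\le(n+C)|\alpha_k|^2+\frac{\kappa^2}{4n}+o(1/n).$$
Sum over $k$ and use (A2).

**(ii)** *There is a smooth function $q$ with $\int_0^1q^2dt=I(y)$ such that the coefficients $\alpha_k=q(k/n)/n$ for $k<n$, and $\alpha_k=0$ afterwards, give $b_n(e^{-y/n})\to0$.*

Solve $\dot\beta=-\Xi(\beta)/2$ with $\beta(0)=1$. By the choice of $\kappa$, we have $\beta(1)=0$. Put $q=(1-\beta^2)Q(\beta)/2$. Then
$$\dot\beta=-y\beta-q(1-\beta^2),\qquad -Q\dot\beta=q^2+\kappa^2/4 .$$
The second identity and (A2) give $\int_0^1q^2dt=I(y)$. At $z=e^{-y/n}$, the recursion (2.2) is a consistent one-step scheme for the first equation. Hence $b_n(e^{-y/n})\to\beta(1)=0$. ∎
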